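# The Local Minima That Gaussian Sources Can Create in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the local minima of the mutual information contrast for Independent Component Analysis (ICA), on sphered mixtures of $n$ non-Gaussian and $M$ Gaussian sources. Gaussian sources are known not to disturb the separating minima. We show that they can create others: there are two sources whose contrast has only separating local minima, but acquires a non-separating one when a single Gaussian source is added. We then ask which orthogonal matrices can be local minima. If $v_k\in\mathbb R^n$ holds the weights of the non-Gaussian sources in the $k$th output, the nonzero matrices $v_kv_k^T$ must be linearly independent. For $n\ge2$, every matrix in general position that meets this condition is a local minimum for suitable i.i.d., nearly Gaussian sources. General position is not needed if the non-Gaussian sources may be dependent. Consequently, at most $n(n+1)/2$ outputs are non-Gaussian at a local minimum, and this bound is attained whenever $M\ge n(n-1)/2$.

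## 1 Introduction

Comon's identifiability theorem [1] guarantees that minimizing the mutual information recovers independent sources from an invertible linear mixture, provided that no more than one source is Gaussian. Boscolo, Pan and Roychowdhury [2] considered $n$ non-Gaussian sources mixed with any number $M$ of Gaussian ones. They observed that the matrices separating the non-Gaussian sources remain optimal, that the Gaussian sources play no part in determining these optima, and that $n$ need not be known. At such an optimum exactly $n$ outputs are non-Gaussian. A descent method, however, may stop at any local minimum. Are the Gaussian sources irrelevant there as well? If not, over how many outputs can $n$ sources be spread?

Spurious minima that mix non-Gaussian sources with each other are well documented. Pham and Vrins [3] proved that they occur for two bimodal sources. Vrins, Pham and Verleysen [4] found them, for the entropy of a single output, near directions in which modes of the sources collide. Forré [5] gives a recent account of the stability of equilibria for likelihood methods. For a single output, Gaussian sources really are harmless. Its entropy increases with its Gaussian share, a fact that underlies the algorithm of Goyal and Shetty [6], so its local minima contain no Gaussian part. We know of no earlier result on whether the joint contrast has this property, or on which matrices can be its local minima.

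In this paper, we give a linear-algebraic condition that every local minimum satisfies (Theorem 1). For matrices in general position, we prove that no other restriction holds for all sources, even for all i.i.d. sources (Theorem 2). This gives the sharp bound $n(n+1)/2$. We then exhibit two sources for which spurious minima exist only in the presence of Gaussian sources (Theorem 3).

The necessary condition combines Costa's concavity theorem [7] with the reweighting argument that Davies [8] used for quantum measurements. The number $n(n+1)/2$ appears in the real version of that argument [9, Lemma 5]. The constructions borrow the colliding modes of [4]. Here the modes are rare and distant, so that their collisions remain visible in strong Gaussian noise.

## 2 Mixture Model and Objective Function

Let $s\in\mathbb R^n$ have zero mean, identity covariance and finite differential entropy, and assume that no nonzero linear combination of its entries is Gaussian. Let $g\in\mathbb R^M$ be an independent standard Gaussian vector, and put $N=n+M$. We call this the *subspace model* (see [10]). In the *ICA model* the entries of $s$ are also independent. By Cramér's theorem, the assumption on linear combinations then just says that each $s_j$ is non-Gaussian.

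As in [2], the data are sphered and the mixing matrix is absorbed into the orthogonal unmixing matrix $B$. Write $B=[V\;\,V']$, so that the outputs are $y=Vs+V'g$. Up to a constant, their mutual information is

$$F(B)=\sum_{k=1}^N H(y_k).$$

Let $v_k\in\mathbb R^n$ be the $k$th row of $V$, written as a column. With $Z$ an independent standard Gaussian variable, define the negentropy

$$J(v)=\tfrac12\log 2\pi e-H\big(v\cdot s+\sqrt{1-|v|^2}\,Z\big),\qquad |v|\le1 .$$

It is finite, and positive except at $v=0$. The map $B\mapsto V$ is continuous and open, so $B$ is a local minimum of $F$ exactly when $V$ is a local maximum of

$$S(V)=\sum_{k=1}^N J(v_k)\qquad\text{s.t.}\quad\sum_{k=1}^N v_kv_k^T=I_n. \tag{1}$$

Since $F$ does not depend on $V'$, we call the minimum *strict* if $V$ is a strict local maximum. Where $J$ is differentiable, a local maximum satisfies

$$\nabla J(v_k)=2\Lambda v_k,\qquad k=1,\dots,N, \tag{2}$$

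for some symmetric matrix $\Lambda$. For smooth $J$, a solution of (2) is a strict local maximum if

$$\sum_k\dot v_k^T\big(\nabla^2J(v_k)-2\Lambda\big)\dot v_k<0 \tag{3}$$

for every nonzero tangent vector, that is, every $\dot V\ne0$ with $\sum_k(\dot v_kv_k^T+v_k\dot v_k^T)=0$.

Number the outputs so that $v_1,\dots,v_K$ are the nonzero rows. Then $K$ is the number of non-Gaussian outputs. The share of the variance of $y_k$ that comes from $s$ is $|v_k|^2$, and these shares add up to $n$. Hence $K\ge n$, with equality exactly when no output mixes $s$ with $g$.

We call $B$, or $V$,

- *admissible* if $v_1v_1^T,\dots,v_Kv_K^T$ are linearly independent;
- *generic* if $v_1,\dots,v_K$ have no zero entries and the ratios $|v_{ki}/v_{kj}|$, for $k\le K$ and $i\ne j$, are all distinct.

## 3 Restricting the Local Minima

We first show that $J$ is strictly convex in the variance share. Costa's theorem [7] states that, for $X$ of finite variance independent of $Z$, the smooth function $\mathcal N(\sigma)=\exp 2H(X+\sqrt\sigma Z)$ is concave on $\sigma>0$.

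Fix $0<|v|<1$, take $X=v\cdot s$, and put $\phi(t)=J(\sqrt t\,v)$ for $0<t<|v|^{-2}$. By scaling,

$$2\pi e\cdot e^{-2\phi(t)}=t\,\mathcal N\big(t^{-1}-|v|^2\big).$$

The right side has second derivative $t^{-3}\mathcal N''\le0$. Hence $\phi''\ge2(\phi')^2$, and $\phi$ is convex. Also $0\le\phi(t)\le-\frac12\log(1-t|v|^2)$, so $\phi(0+)=0$ and $\phi'(1)\ge\phi(1)$. It follows that

$$\phi''(1)\ge2J(v)^2>0. \tag{4}$$

Suppose now that $V$ is not admissible, so that $\sum_{k\le K}\alpha_kv_kv_k^T=0$ for some $\alpha\ne0$. If $|v_k|=1$, the constraint in (1) makes $v_k$ orthogonal to all other rows, and applying the relation to $v_k$ gives $\alpha_k=0$. Thus (4) applies to every row with $\alpha_k\ne0$.

For small $|t|$, replace $v_k$ by $\sqrt{1+t\alpha_k}\,v_k$. The resulting matrix $V(t)$ satisfies the constraint, and

$$\frac{d^2}{dt^2}S(V(t))\Big|_{t=0}\ge2\sum_{k\le K}\alpha_k^2J(v_k)^2>0 .$$

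So $V$ is not a local maximum. The symmetric $n\times n$ matrices form a space of dimension $n(n+1)/2$, and we obtain the following theorem.

**Theorem 1 (Necessary Condition).** *In the subspace model, and in particular in the ICA model, every local minimum of $F$ is admissible. Hence, for every $M$, it satisfies*

$$n\le K\le\frac{n(n+1)}2,\qquad \max_k|v_k|^2\ge\frac2{n+1}.$$

Observe that $s=V^Ty=\sum_{k\le K}y_kv_k$. At any local minimum, discarding the Gaussian outputs therefore reduces the data to at most $n(n+1)/2$ dimensions, without losing any part of $s$.

## 4 Constructing Local Minima

We now prove the converse. By (4), changing the lengths of the rows works against a local maximum of (1). At an admissible matrix, however, the lengths cannot change unless some direction changes too. We build sources that penalize changes of direction much more than they reward changes of length.

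### 4.1 Sources with Rare Outliers

Fix nonempty finite sets $A_1,\dots,A_n$ of positive numbers, weights $m_j>0$ and an exponent $\gamma>2$. For large $R$, put

$$\epsilon=R^{-\gamma},\qquad\delta=\epsilon R^2 .$$

Both tend to zero as $R\to\infty$. Let $\xi_j$ take each value $\pm a$, $a\in A_j$, with probability $\epsilon m_j$, and the value $0$ otherwise. Let $z_j$ be standard Gaussian, with all variables independent. The sources are

$$s_j=R\xi_j+\sqrt{1-\delta_j}\,z_j,\qquad\delta_j=2\delta m_j\sum_{a\in A_j}a^2 . \tag{5}$$

They are symmetric and non-Gaussian, with unit variance. The negentropy of $s_j$ is at most $-\frac12\log(1-\delta_j)\to0$. Since $\mathbb E|R\xi_j|^p=O(R^{p-\gamma})$, its moments of order less than $\gamma$ converge to the Gaussian ones.

Put $D=\operatorname{diag}(\delta_j)$ and $\tau(v)=1-v^TDv$. The output with row $v$ is distributed as $Y=R\,v\cdot\xi+\sqrt{\tau}\,Z$. Therefore

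$$J(v)=-\tfrac12\log\tau(v)-H(\xi)+U(v),\qquad U(v)=H(\xi\mid Y), \tag{6}$$

where the entropies of $\xi$ are discrete. With $p_x=\mathbb P(\xi=x)$, Bayes' rule gives

$$U(v)=\sum_xp_x\,\mathbb E\log\sum_{x'}e^{q_{xx'}}, \tag{7}$$

$$q_{xx'}=\log\frac{p_{x'}}{p_x}-\frac{d_{xx'}^2}2-Zd_{xx'},\qquad d_{xx'}=\frac{R\,v\cdot(x-x')}{\sqrt{\tau(v)}} .$$

For large $R$, these formulas extend $J$ smoothly to $|v|\le2$.

Let $\mathcal P$ be a partition of the values of $\xi$ into classes. Define $U_{\mathcal P}$ by restricting the inner sum in (7) to the class of $x$. This is the entropy of $\xi$ given both $Y$ and the class of $\xi$.

Call a pair $x,x'$ *near* if $|d_{xx'}|\le\log R$. Let $\mu(v)$ be the largest value of $\min(p_x,p_{x'})$ over near pairs in different classes, or $0$ if there are none. We claim that, for $r=1,2$,

$$\big|\nabla^r(U-U_{\mathcal P})(v)\big|=O\big((R\log R)^r\mu(v)\big)+O(R^{-\infty}). \tag{8}$$

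Here $O(R^{-\infty})$ is smaller than every power of $R$. The bound is uniform in $|v|\le2$ and under perturbations of size $O(1/R)$ of the elements of the $A_j$.

To prove (8), fix $x$ and $Z$, and write $q$ for $q_{xx'}$. Let $\pi_{x'}$ be the probability weights proportional to $e^{q}$, and let $\pi^0$ be their normalized restriction to the class of $x$. The logarithm in (7) has gradient and Hessian

$$b=\sum_{x'}\pi_{x'}\nabla q,\qquad\sum_{x'}\pi_{x'}\big(\nabla^2q+\nabla q\,\nabla q^T\big)-bb^T .$$

For $U_{\mathcal P}$, replace $\pi$ by $\pi^0$. Each $d_{xx'}$ and its first two derivatives are $O(R)$. These expressions are thus polynomially bounded in $R$ and $|Z|$, and the event $|Z|>\frac14\log R$ contributes $O(R^{-\infty})$.

Assume $|Z|\le\frac14\log R$. Since $q_{xx}=0$, both $\pi_{x'}$ and $\pi^0_{x'}$ are at most $e^{q}$. For a pair that is not near,

$$e^{q}=O\big(R^{n\gamma}e^{-(\log R)^2/4}\big)=O(R^{-\infty}).$$

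For a near pair, $\nabla q=O(R\log R)$ and $\nabla^2q=O(R^2)$. Up to $O(R^{-\infty})$, the two derivatives of order $r$ therefore differ by $O((R\log R)^r)$ times

$$\sum_{x'}|\pi_{x'}-\pi^0_{x'}|=2\sum_{x'\text{ outside the class of }x}\pi_{x'} .$$

Finally, $\pi_{x'}\le\min(1,e^q)$ and $\mathbb Ee^q=p_{x'}/p_x$, so $p_x\mathbb E\pi_{x'}\le\min(p_x,p_{x'})$. This proves (8).

A class of colliding outliers will be described by the smooth function

$$\Phi(t)=\sum_{j=1}^nm_j\,\mathbb E\log\sum_{i=1}^n\frac{m_i}{m_j}\,e^{-(t_j-t_i)^2/2-Z(t_j-t_i)},\qquad t\in\mathbb R^n .$$

Let $\bar t$ be the mean of the $t_j$ with weights proportional to $m_j$. Expanding the logarithm to second order gives

$$\Phi(t)=\Phi(0)-\tfrac12\sum_jm_j(t_j-\bar t)^2+O(|t|^3), \tag{9}$$

which is the usual expansion at low signal-to-noise ratio [11]. For fixed $R$, the same expansion of (7) at $v=0$ gives $U(v)=H(\xi)-\frac12v^TDv+O(|v|^3)$. Hence

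$$\nabla J(0)=0,\qquad\nabla^2J(0)=0. \tag{10}$$

### 4.2 Placing a Minimum at a Given Matrix

Let $n\ge2$, and let $V$ be admissible, with no zero entries in $v_1,\dots,v_K$. Suppose that distinct numbers $a_{kj}\in A_j$, for $k\le K$ and $j\le n$, are given, and that the following two conditions hold.

**(C1)** For each $k\le K$, the products $|v_{kj}|a$, indexed by $j\le n$ and $a\in A_j$, are distinct, except that

$$|v_{k1}|a_{k1}=\dots=|v_{kn}|a_{kn}=:\lambda_k .$$

**(C2)** Either $\gamma>3$, or $v_k^TDv_k$ is the same for all $k\le K$.

To make $V$ exactly stationary, we replace $a_{kj}$, in every set where it occurs, by $a_{kj}(1+\eta_{kj}/R)$, and we recompute $D$ from (5). The parameter $\eta\in\mathbb R^{K\times n}$, $|\eta|\le1$, will be chosen below. Near the nonzero rows we use the coordinates

$$v_{kj}(h)=v_{kj}(1+h_{kj}/R),\qquad |h|\le1 .$$

*The term $U$.* For row $k$, form one class from the $n$ points $\operatorname{sgn}(v_{kj})\,a_{kj}(1+\eta_{kj}/R)\,e_j$, and another from their negatives. Let all other classes be singletons.

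By (C1), two values of $\xi$ that lie in different classes, and have at most one nonzero coordinate each, have $|d_{xx'}|$ of order $R$. Every near pair in different classes thus contains a value with at least two nonzero coordinates, and $\mu=O(\epsilon^2)$. By (8), the first two $h$-derivatives of $U-U_{\mathcal P}$ are $O(\epsilon^2\log^2R)=o(\epsilon)$.

Singletons contribute nothing to $U_{\mathcal P}$. In the two other classes the probabilities are $\epsilon m_j(1+O(\epsilon))$, and the numbers $d_{xx'}$ are $\pm(t_j-t_i)$, where

$$t_j=\lambda_k\tau^{-1/2}\big(h_{kj}+\eta_{kj}+h_{kj}\eta_{kj}/R\big).$$

Hence the first two $h$-derivatives of $\epsilon^{-1}U(v_k(h))$ converge uniformly to those of $2\Phi(\lambda_k(h_k+\eta_k))$.

*The logarithmic term.* Let $\rho$ be the average of $v_k^TDv_k$ over $k\le K$, and put $\Lambda_0=D/(2-2\rho)$. The function $-\frac12\log\tau(v)-v^T\Lambda_0v$ has Hessian $O(\delta^2)$ and gradient

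$$\Big(\frac1{1-v^TDv}-\frac1{1-\rho}\Big)Dv .$$

The difference $v_k^TDv_k-\rho$ is $O(\delta)$ in the first case of (C2), and $O(\delta/R)$ in the second. In both cases it is $o(1/R)$. At $h=0$, the first two $h$-derivatives of this function are therefore $o(\delta/R^2)=o(\epsilon)$.

*Choice of $\eta$.* Define

$$G_R(h,\eta)=\frac1\epsilon\sum_{k\le K}\Big[J(v_k(h))-v_k(h)^T\Lambda_0v_k(h)\Big],\qquad G(\eta)=2\sum_{k\le K}\Phi(\lambda_k\eta_k).$$

We have shown that, uniformly in $\eta$,

$$\nabla_h^rG_R(0,\eta)\to\nabla^rG(\eta),\qquad r=1,2. \tag{11}$$

By (9), $\nabla G(0)=0$, and the Hessian of $G$ at $0$ is the quadratic form $-Q$, where

$$Q(h)=2\sum_{k\le K}\lambda_k^2\sum_jm_j(h_{kj}-\bar h_k)^2 .$$

Let $T$ be the space of those $h$ for which $\dot v_{kj}=v_{kj}h_{kj}/R$ is a tangent vector. It does not depend on $R$. If $h\in T$ and $Q(h)=0$, then $h_{kj}=\alpha_k$ for some numbers $\alpha_k$, and tangency gives $\sum_k\alpha_kv_kv_k^T=0$. Admissibility forces $h=0$. Thus $Q$ is positive definite on $T$.

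It follows that, for some $c>0$ and $0<r_0\le1$,

$$\eta\cdot\nabla G(\eta)\le-c|\eta|^2\qquad(\eta\in T,\ |\eta|\le r_0). \tag{12}$$

The projection of $\nabla_hG_R(0,\eta)$ onto $T$ is a continuous vector field on this ball. For large $R$, it points inward on the boundary by (11) and (12). Brouwer's theorem gives a zero $\eta_R$, and (11) and (12) also give $\eta_R\to0$. We take $\eta=\eta_R$.

*Verification of (2) and (3).* The gradient $\nabla_hG_R(0,\eta_R)$ is orthogonal to $T$. So there is a symmetric matrix $\Lambda_1$ with

$$\nabla J(v_k)-2\Lambda_0v_k=2\Lambda_1v_k,\qquad k\le K .$$

Since $\nabla_hG_R(0,\eta_R)\to0$, the left side is $o(\epsilon R)$. Multiplying by $v_k^T$ and summing over $k$ gives $\Lambda_1=o(\epsilon R)=o(\delta)$. The eigenvalues of $\Lambda_0$ are positive and of order $\delta$, so $\Lambda=\Lambda_0+\Lambda_1$ is positive definite. By (10), equation (2) holds for the zero rows as well.

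A tangent vector consists of some $h\in T$ and arbitrary vectors $\dot v_k$ for $k>K$. By (10) and (11), the left side of (3) equals

$$\epsilon\big(-Q(h)+o(1)|h|^2\big)-2\sum_{k>K}\dot v_k^T\Lambda\dot v_k ,$$

which is negative definite for large $R$. This proves the following.

**Proposition 1.** *Let $n\ge2$, and let $V$ be admissible, with no zero entries in its nonzero rows. Assume (C1) and (C2). For all large $R$, the $a_{kj}$ can be moved by $o(1/R)$ so that $V$ is a strict local maximum of (1) for the sources (5). The same sources work for any number of zero rows.*

### 4.3 Characterizing the Possible Minima

Let $V$ be admissible and generic. Let $\kappa$ be the smallest $|v_{kj}|$ with $k\le K$, choose $L>\kappa^{-2}$, and set

$$a_{kj}=L^k/|v_{kj}| . \tag{13}$$

By genericity, no ratio $|v_{ki}/v_{kj}|$ with $i\ne j$ equals $1$, since it would then equal its reciprocal. So the $a_{kj}$ are distinct. Let every $A_j$ consist of all these numbers, and take $m_j=1$ and any $\gamma>3$. The sources are then i.i.d., before and after the perturbation, and (C2) holds.

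The products in (C1) for row $k$ are $L^l|v_{ki}/v_{lj}|$. They lie in $[\kappa L^l,L^l/\kappa]$, and these intervals are disjoint for different $l$. A coincidence for the same $l$ means that

$$|v_{ki}/v_{ki'}|=|v_{lj}/v_{lj'}| . \tag{14}$$

By genericity, either $(i,j)=(i',j')$, or $l=k$, $j=i$ and $j'=i'$. This is exactly (C1), so Proposition 1 applies.

Next we show that *if $V$ is admissible and $K\ge3$, then $VW$ is admissible and generic for almost every orthogonal $n\times n$ matrix $W$.* Admissibility is preserved by any invertible linear map applied to all rows. Each failure of genericity is, after squaring, a polynomial equation in the columns $w_i$ of $W$ that is unaffected by their signs. By analyticity on $SO(n)$, it suffices to find, for each equation, one $W$ that violates it.

This is clear for a vanishing entry. Equation (14), with $i\ne i'$, $j\ne j'$ and $(k,i,i')\ne(l,j,j')$, becomes

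$$|v_k\cdot w_i|\,|v_l\cdot w_{j'}|=|v_k\cdot w_{i'}|\,|v_l\cdot w_j| .$$

If $k=l$, the squared sides are different monomials of degree four in $W^Tv_k$, so they differ for some $W$. If $k\ne l$, we can make the left side zero and the right side nonzero.

- If $n\ge3$ and $j\ne i$, take $w_i$ orthogonal to $v_k$ and $v_l$, and take the other columns orthogonal to neither.
- Otherwise take $w_{i'}=v_k/|v_k|$, and take $w_i$ in the plane of $v_k$ and $v_l$. This works for $j=i$, because admissible rows are not parallel. In the remaining case $n=2$, $K=3$ and $j=i'$, and we need $v_k\cdot v_l\ne0$. If these rows were orthogonal, $I_2$ would be a combination of their outer products. By (1), so would the third outer product, contradicting admissibility.

Finally, consider any admissible $V$ in the subspace model. If $K>n$, then $n\ge2$ and $K\ge3$. Choose a generic $VW$ and i.i.d. sources $s'$ for which it is a local maximum. Then $V$ is a local maximum for $s=Ws'$. If $K=n$, the nonzero rows form an orthogonal matrix $W$. Take $s=W^Ts'$, with $s'$ any sources of the ICA model. The outputs are then independent, and the minimum is global. Together with Theorem 1, this gives the main result.

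**Theorem 2 (Characterization of the Local Minima).** *Let $n\ge2$, $M\ge0$, and let $B$ be orthogonal.*

1. *If $B$ is generic, it is a local minimum of $F$ for some sources of the ICA model if and only if it is admissible. In that case the minimum can be made strict, with $s_1,\dots,s_n$ i.i.d. Their law can be a symmetric finite Gaussian mixture, arbitrarily close to the standard Gaussian in relative entropy and in any given finite number of moments.*
2. *In the subspace model, the same equivalence holds for every $B$.*

Admissible matrices exist for every $K$ between $n$ and $\min(N,n(n+1)/2)$. Take the vectors $e_1,\dots,e_n$ and $K-n$ of the vectors $e_i+e_j$, $i<j$, and multiply each by the inverse square root of the sum of their outer products.

For an example with equal shares, take the vectors $(e_i-e_j)/\sqrt{n+1}$, $1\le i<j\le n+1$, in the $n$-dimensional hyperplane they span. They satisfy the constraint in (1) and have squared length $2/(n+1)$. The off-diagonal entries show that their outer products are independent.

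If $B$ is Haar distributed, then $V$ has the law of $X(X^TX)^{-1/2}$, with $X$ a standard Gaussian $N\times n$ matrix. Almost surely $K=N$. If $N\le n(n+1)/2$, then $V$ is almost surely admissible, since the Gram determinant of the outer products of the rows of $X$ is a nonzero polynomial. The law of $V$ is also invariant under $V\mapsto VW$. The rotation argument above, which preserves row lengths, now gives the following. The case $K=n$ is supplied by the separating minima.

**Corollary 1 (Sharpness).** *Let $n\ge2$, in the ICA model.*

1. *Every $K$ with $n\le K\le\min(N,n(n+1)/2)$ occurs at a local minimum for some i.i.d. $s_1,\dots,s_n$.*
2. *If $M\ge n(n-1)/2$, some i.i.d. sources have a local minimum with $\max_k|v_k|^2=2/(n+1)$.*
3. *If $N\ge3$, the matrices that are local minima for some sources have full Haar measure when $M\le n(n-1)/2$, and measure zero when $M>n(n-1)/2$.*

Genericity cannot simply be dropped from part 1 of Theorem 2. For $n=3$, consider the admissible rows

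$$v_1=\frac{e_1}{\sqrt2},\quad v_2=\frac{e_2}{\sqrt2},\quad v_3=\frac{e_1+e_2}2,\quad v_{4},v_5=\frac{e_1-e_2}{\sqrt8}\pm\frac{e_3}{\sqrt2}.$$

The formula $\nabla_wI(s;w\cdot s+Z)=\mathbb E[\operatorname{Cov}(s\mid w\cdot s+Z)]\,w$ of [12] shows that $J$ is differentiable for $|v|<1$, and that $\partial_2J(v_1)=0$ for independent sources. De Bruijn's identity gives $v_k\cdot\nabla J(v_k)=\mathcal I(y_k)-1$, where $\mathcal I$ is the Fisher information. So (2) would force $\Lambda_{12}=0$, and then $\mathcal I(y_3)=\frac12(\mathcal I(y_1)+\mathcal I(y_2))$.

But $y_3$ is distributed as $(y_1'+y_2')/\sqrt2$, for independent copies $y_1',y_2'$ of $y_1,y_2$. This equality in the Fisher information inequality holds only for Gaussian variables [13]. The matrix is therefore not stationary for any independent sources.

## 5 Adding One Gaussian Source to a Benign Problem

Theorem 2 leaves open the possibility that its sources are troublesome already without Gaussian companions. We now show that the Gaussian sources can be the cause. Let $n=2$, and let the nonzero rows of $V$ be

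$$\begin{pmatrix}2\sqrt3/\sqrt{38}&4/\sqrt{46}\\ 1/\sqrt{38}&-3\sqrt3/\sqrt{46}\\ 5/\sqrt{38}&-\sqrt3/\sqrt{46}\end{pmatrix}.$$

The columns are orthonormal. No two rows are parallel, which for three vectors in the plane implies admissibility. Every row satisfies $|v_k|^2<3/4$ and

$$38v_{k1}^2+46v_{k2}^2=28 . \tag{15}$$

The three ratios $|v_{k1}/v_{k2}|$ are distinct and different from $1$.

Define $a_{kj}$ by (13), and let $A_j=\{a_{1j},a_{2j},a_{3j}\}$. The six numbers are distinct. The products for row $k$ are $L^l|v_{kj}/v_{lj}|$, so (C1) follows from the distinctness of the ratios. Choose $m_1,m_2$ so that

$$m_1\sum_{a\in A_1}a^2=38,\qquad m_2\sum_{a\in A_2}a^2=46 .$$

Then (15) gives the second case of (C2), and we may take $\gamma=5/2$. Proposition 1 provides sources for which $V$ is a strict local maximum for every $M\ge1$.

Consider the same sources with $M=0$. Since $J$ is even in each coordinate, the objective (1) becomes

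$$S(\theta)=J(\cos\theta,\sin\theta)+J(\sin\theta,\cos\theta).$$

It is symmetric about $0$ and about $\pi/4$. We show that $S'<0$ on $(0,\pi/4)$.

Put $\bar\delta=(\delta_1+\delta_2)/2$ and $\Delta=(\delta_2-\delta_1)/2$, so that $\Delta^2\sim64/R$. By (6), up to a constant,

$$S(\theta)=-\tfrac12\log\big[(1-\bar\delta)^2-\Delta^2\cos^22\theta\big]+u(\theta),$$

where $u(\theta)=U(\cos\theta,\sin\theta)+U(\sin\theta,\cos\theta)$. The derivative of the first term is at most $-\Delta^2\sin4\theta$. It is therefore enough to prove that

$$u'(\theta)\le o(1/R)\,\sin4\theta\quad\text{uniformly on }(0,\pi/4). \tag{16}$$

Fix a small $\theta_0>0$, independent of $R$, and split the interval into three parts.

*For $0<\theta\le\theta_0$.* In $U(\cos\theta,\sin\theta)$, partition the values of $\xi$ by their first coordinate. For small $\theta_0$ no near pair lies in different classes. By (8), the second $\theta$-derivative of $U-U_{\mathcal P}$ is $O(R^{-\infty})$. This difference is even in $\theta$, so its first derivative is $O(R^{-\infty})\,\theta$. Moreover,

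$$U_{\mathcal P}=H(\xi_2\mid w\xi_2+Z),\qquad w^2=\frac{R^2\sin^2\theta}{1-\delta_1+(\delta_1-\delta_2)\sin^2\theta}.$$

As $w$ increases with $\theta$, data processing shows that $U_{\mathcal P}$ is nonincreasing. The other term of $u$ is treated in the same way, with the coordinates exchanged.

*For $\theta_0\le\theta\le\pi/4-\theta_0$.* Use the partition into singletons, so that $U_{\mathcal P}=0$. Every nonzero value of $\xi$ has probability $O(\epsilon)$, and so $\mu=O(\epsilon)$. By (8), $u'=O(R^{-3/2}\log R)$.

*For $\pi/4-\theta_0\le\theta<\pi/4$.* Use singletons again. Since $A_1$ and $A_2$ are disjoint, for small $\theta_0$ no two distinct values of $\xi$ with at most one nonzero coordinate each are near. Thus $\mu=O(\epsilon^2)$ and $u''=O(R^{-3}\log^2R)$. By symmetry $u'(\pi/4)=0$, so $u'=O(R^{-3}\log^2R)\,(\pi/4-\theta)$.

In all three cases (16) holds. Taking $R$ large, we have proved the following theorem.

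**Theorem 3 (A Minimum Created by a Gaussian Source).** *There are two independent symmetric sources, each a mixture of seven Gaussian laws, with the following properties.*

1. *For $M=0$, every local minimum of $F$ is a signed permutation matrix.*
2. *For every $M\ge1$, $F$ has a strict local minimum with three non-Gaussian outputs. Each of them contains both non-Gaussian sources, and draws more than a quarter of its variance from the Gaussian ones.*

By Theorem 1, no such example exists with a single non-Gaussian source, and three outputs is the most that two sources can occupy.

## 6 Conclusions

Gaussian sources leave the separating minima of the mutual information in place, but they can create new minima in which signal and Gaussian noise are mixed. The extent of this mixing has a sharp bound: $n$ sources can occupy $n(n+1)/2$ outputs at a local minimum, and never more. For generic matrices, linear independence of the $v_kv_k^T$ is the only restriction that holds for all independent sources.

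These results concern the exact contrast. The constructions use rare outliers, and we make no claim about how often an algorithm reaches the resulting minima. It remains open which non-generic matrices are local minima for independent sources, and whether the bound is attained by unimodal sources.
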